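\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\def\F{{\ensuremath{\mathbb{F}}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\def\snr{\mathrm{snr}}
\def\sigmaN{\sigma_{\!N}}
\def\sigmaZ{\sigma_{\!Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Maximal Protection Order of Two-Share Masking\\
under Hamming Weight Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-bit secret is split by a Latin square into two $n$-bit shares, whose total Hamming weight leaks through Gaussian noise. The largest possible protection order, which sets how fast mutual information can decay with the noise, is determined up to an additive constant. It meets the sphere-packing bound, about $0.44n$, whereas every linear masking stays below $0.375n$ for large $n$.
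\end{abstract}

\section{Introduction}

Suppose that a device holds a uniformly distributed secret $X\in\F_2^n$ as two shares $(X*M,\,M)$, where the mask $M\in\F_2^n$ is uniform and independent of $X$. The secret must be recoverable from the shares, and the first share must be uniform for each value of the secret. These two requirements say that the table of the operation $*$ is a \emph{Latin square}. We call any such operation a \emph{two-share masking}. The attacker observes
\begin{equation}\label{eq-model}
Y=Z+N,\qquad Z=w_H(X*M)+w_H(M),
\end{equation}
where $w_H$ is the Hamming weight and $N\sim\mathcal{N}(0,\sigmaN^2)$ is independent of $(X,M)$. The variable $Z$ is always binomial, with variance $\sigmaZ^2=n/2$.

The \emph{order} $K$ of the masking, or high-order correlation immunity~\cite{CDGMP}, is the least $k\geq1$ such that $\E(Z^k|X=x)$ depends on $x$. Rioul, Cheng and Guilley~\cite{RCG} obtained the equivalent\footnote{Mutual information is in nats. The binary entropy function $h_2$ is in bits, and $h_2^{-1}$ takes values in $[0,\frac12]$.}
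\begin{equation}\label{eq-RCG}
I(X;Y)\sim\frac{\Var\bigl(\E(Z^K|X)\bigr)}{2\cdot K!\cdot(\sigmaN^2+\sigmaZ^2)^K}\qquad(\sigmaN\to\infty)
\end{equation}
for $3\leq K\leq6$. They applied it to~\eqref{eq-model} with $X*M=X\oplus(C\otimes M)$, where the choice of the field element $C$ moves $K$ from $2$ to $4$ in their examples. The restriction on $K$ is not needed in this model: Theorem~2.5 of Chen and Niles-Weed~\cite{CNW}, applied to the law of $Z$ given $X=x$ and the law of $Z$, yields~\eqref{eq-RCG} at every order. What remains to be found is how large the exponent $K$ can be made with two shares of a given size.

Earlier answers come from coding theory. The masking $X\oplus F(M)$ has order at least the dual distance of the graph of $F$, with equality when $F$ is linear (see~\cite{CGKS,PGSCG} and Remark~\ref{rem-linear}). Carlet, Gaborit, Kim and Sol\'e~\cite{CGKS} proved a Gilbert--Varshamov bound for these codes. It gives $K\geq(2\tau-o(1))n\approx0.22n$, where
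\[
\tau=h_2^{-1}(1/2)=0.1100\ldots
\]
We know of no better constant; refinements such as~\cite{Saglam} affect only lower-order terms. In the other direction, the linear programming bound~\cite{MRRW} limits the dual distance to
\begin{equation}\label{eq-MRRW}
\bigl(1-2\sqrt{\tau(1-\tau)}+o(1)\bigr)n\approx0.374n,
\end{equation}
also for nonlinear codes~\cite{Lev}. A recent evaluation of the linear program at rate one half~\cite{Salmon} gives the constant $1-2/\pi\approx0.363$.

We show that the true limit lies beyond all of these values. Let $\Vol(\nu,t)=\sum_{i\leq t}\binom{\nu}{i}$, and define the sphere-packing radii
\[
t_{n,\nu}=\max\{t:\Vol(\nu,t)\leq2^{\nu-n}\},\qquad t_n=t_{n,2n}.
\]

\begin{theorem}\label{thm-main}
Let $K^*(n)$ be the largest order of a two-share masking of $n$ bits in the model~\eqref{eq-model}. There is an absolute constant $C_0$ such that for all $n\geq1$,
\begin{equation}\label{eq-main}
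2t_n-C_0\;\leq\;K^*(n)\;\leq\;2t_n+2.
\end{equation}
In particular,
\begin{equation}\label{eq-asympt}
K^*(n)=4\tau n+\frac{\log n}{\log\frac{1-\tau}{\tau}}+O(1),\quad 4\tau=0.4401\ldots
\end{equation}
\end{theorem}

Thus the exponent given by the Gilbert--Varshamov bound can be asymptotically doubled, with no extra memory or randomness, and it cannot be improved further. Theorem~\ref{thm-xor} below gives a variant of the form $X\oplus F(M)$, with a longer mask and $F$ computable in polynomial time. Theorem~\ref{thm-mi} turns~\eqref{eq-main} into bounds on mutual information at finite noise.

The upper bound in~\eqref{eq-main} is Rao's bound~\cite{Rao}, in the form for moments given by Benjamini, Gurel-Gurevich and Peled~\cite{BGP}. Our contribution is the matching construction. The closest earlier work is that of Peled, Yadin and Yehudayoff~\cite{PYY}, who approach the same bound by a \emph{single} distribution with real probabilities, with an exponential loss when the number of moments is linear in the length. A masking needs $2^n$ distributions at once. Their probabilities must be multiples of $2^{-n}$, and together they must form a Latin square.

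Our approach is to share each weight class as evenly as possible among the secrets, and then to cancel the rounding errors. The extreme classes have fewer than $2^n$ words and cannot be shared evenly. We offset their effect on the moments by small relative changes in the large central classes, working from the outside in, so that all counts end up as integers.

Section~\ref{sec-poly} carries this out for polynomials. Section~\ref{sec-mask} converts the polynomials into maskings and bounds their leakage. Section~\ref{sec-num} gives numerical values, and Section~\ref{sec-concl} states what is left open.

\section{Moment Balancing of Integer Polynomials}\label{sec-poly}

Write $f[s]$ for the coefficient of $z^s$ in a polynomial $f$. We repeatedly use the equivalence
\begin{equation}\label{eq-div}
(1-z)^k\mid f\iff\sum_s f[s]\,s^l=0\quad(0\leq l<k).
\end{equation}

\subsection{Compensation of One Coefficient}

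The first step is to cancel $2t$ moments of a unit mass at the end of an interval, using small masses at the other points.

\begin{lemma}[Compensation]\label{lem-comp}
There is an absolute constant $C_1$ with the following property. For all integers $t\geq1$ and $L\geq2t$, there is a rational polynomial $c$ of degree at most $L$, divisible by $(1-z)^{2t}$, such that $c[0]=1$ and, for $1\leq u\leq L$,
\begin{equation}\label{eq-comp}
|c[u]|\leq C_1\Bigl(\frac{L}{L-2t+1}\Bigr)^{3}\binom{L}{t}\binom{L}{u}2^{-L}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We take $c[u]=(-1)^u\binom{L}{u}p(u)$, where $p$ is a polynomial of degree at most $L-2t$ with $p(0)=1$. The $L$th finite difference annihilates polynomials of degree less than $L$, so divisibility follows from~\eqref{eq-div}. If $L-2t\leq2$, then $\binom{L}{t}\geq2^{L-1}/(L+1)$ and $p=1$ suffices.

Otherwise let $\ell=L-1$ and $r=L-2t-2\geq1$, and consider the discrete Chebyshev polynomial of degree $r$ in $s$,
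\[
T_s={}_3F_2(-r,r+1,-s;\,1,1-\ell;\,1).
\]
This is the Hahn polynomial for the uniform weight on $\{0,\ldots,\ell-1\}$. Put $b_s=s(\ell-s)$ and $\lambda=r(r+1)$. We have $T_0=1$, $T_{\ell-1-s}=(-1)^rT_s$, and~\cite[\S9.5]{KLS}
\begin{gather}
b_{s+1}(T_{s+1}-T_s)-b_s(T_s-T_{s-1})=-\lambda T_s,\label{eq-diff}\\
\|T\|^2:=\sum_{s=0}^{\ell-1}T_s^2=\frac{(\ell+r)!\,(\ell-1-r)!}{(2r+1)\,(\ell-1)!^2},\notag
\end{gather}
where~\eqref{eq-diff} is a polynomial identity in $s$. Since $\ell-1-r=2t$, the Chu--Vandermonde sum gives
\begin{equation}\label{eq-norm}
T_{-1}=\frac{\binom{2\ell-1}{\ell}}{\binom{2\ell-1}{2t}},\qquad\|T\|^2=\frac{\ell\,T_{-1}}{2r+1}.
\end{equation}

Define $P_s=b_s(T_s+T_{s-1})$, of degree $r+2=L-2t$. Equation~\eqref{eq-diff} can be rewritten as
\begin{equation}\label{eq-P}
P_{s+1}+P_s=(2b_s+2b_{s+1}-\lambda)T_s.
\end{equation}
We claim that
\begin{equation}\label{eq-sup}
|P_s|\leq3\ell^{3/2}\|T\|\qquad(s=0,\ldots,\ell).
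\end{equation}
Let $s_0$ be the least integer $s\geq0$ with $4b_s\geq\lambda$. Then $1\leq s_0\leq\ell/2$, because $4b_{\lfloor\ell/2\rfloor}\geq\ell^2-1\geq\lambda$.

First let $s_0\leq s\leq\ell-s_0$. Consider the discrete Sonin function
\begin{align*}
\mathcal{E}_s&=b_s^2(T_s-T_{s-1})^2+\lambda b_sT_sT_{s-1}\\
&=\tfrac{\lambda}{4}b_s(T_s+T_{s-1})^2+b_s\bigl(b_s-\tfrac{\lambda}{4}\bigr)(T_s-T_{s-1})^2.
\end{align*}
Multiplying~\eqref{eq-diff} by $b_{s+1}(T_{s+1}-T_s)+b_s(T_s-T_{s-1})$ gives the identity
\[
\mathcal{E}_{s+1}-\mathcal{E}_s=\lambda(b_{s+1}-b_s)T_s^2.
\]
Since $\mathcal{E}_0=0$ and the increments of $b$ are at most $\ell$, we get $\mathcal{E}_s\leq\lambda\ell\|T\|^2$. In the present range $\lambda\leq4b_s\leq\ell^2$, so the second expression for $\mathcal{E}_s$ yields $P_s^2\leq4b_s\mathcal{E}_s/\lambda\leq\ell^3\|T\|^2$.

For the range $s<s_0$, put $y_s=(-1)^sT_s$ and $\pi_s=(-1)^sP_s=b_s(y_s-y_{s-1})$. By~\eqref{eq-P},
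\[
\pi_{s+1}-\pi_s=(\lambda-2b_s-2b_{s+1})\,y_s.
\]
The factor in parentheses is positive for $0\leq s\leq s_0-2$. Starting from $y_0=1$, induction shows that $y_0,\ldots,y_{s_0-1}$ are positive and $0=\pi_0\leq\cdots\leq\pi_{s_0-1}$. At $s=s_0-1$ the factor is at least $2b_s-2b_{s+1}\geq-2\ell$, so $\pi_{s_0-1}\leq|P_{s_0}|+2\ell\|T\|$. This proves~\eqref{eq-sup} for $s<s_0$. The range $s>\ell-s_0$ follows from $|P_{\ell-s}|=|P_s|$.

At $s=-1$, equation~\eqref{eq-P} gives $|P_{-1}|=(\lambda+2\ell+2)T_{-1}\geq(r+1)^2T_{-1}$. Set $p(u)=P_{u-1}/P_{-1}$. By~\eqref{eq-norm} and~\eqref{eq-sup},
\[
p(u)^2\leq\frac{9\ell^4}{(r+1)^5}\cdot\frac{\binom{2\ell-1}{2t}}{\binom{2\ell-1}{\ell}}\qquad(1\leq u\leq L).
\]
Stirling's formula gives, with absolute implied constants, $\binom{2\ell-1}{2t}\leq\binom{2L}{2t}=O(\sqrt L)\binom{L}{t}^2$ and $\binom{2\ell-1}{\ell}^{-1}=O(\sqrt L)\,4^{-L}$. Hence
\[
|p(u)|=O(1)\Bigl(\frac{L}{r+1}\Bigr)^{5/2}\binom{L}{t}2^{-L}.
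\]
As $L-2t+1\leq\min\bigl(L,2(r+1)\bigr)$, this implies~\eqref{eq-comp}.
\end{IEEEproof}

\begin{remark}
The polynomial $1-p$ is a small-error approximation of the OR function, as studied in~\cite{BCWZ}. Discrete Chebyshev polynomials are also used in~\cite{PYY}, and fine pointwise estimates for them are given in~\cite{Rakh}. We included a proof because Theorem~\ref{thm-main} needs a bound with no extra power of $L$ when $L-2t$ is proportional to $L$.
\end{remark}

\subsection{Rounding of All Coefficients}

Given integers $D$ and $q$, write $\mu_s=\binom{D}{s}/q$ and $\bar s=\min(s,D-s)$. We call a level $s\in\{0,\ldots,D\}$ \emph{heavy} if $\mu_s\geq D^4$, and \emph{light} otherwise. In the next lemma, $e_x$ stands for the initial error of the secret $x$, and $g_x$ for its correction.

\begin{lemma}[Integer Balancing]\label{lem-bal}
Let $0<\alpha<1/4$ and $0<\eta\leq1$. There are $\varepsilon\in(0,1]$ and $D_0$, depending only on $\alpha$ and $\eta$, such that the following holds for $D\geq D_0$. Let the integers $q,t$ satisfy
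\begin{equation}\label{eq-hyp}
q\geq2^{\alpha D},\quad\alpha\leq\frac tD\leq\frac12-\alpha,\quad q\binom{D}{t}\leq\varepsilon2^D.
\end{equation}
Let $e_1,\ldots,e_q$ be real polynomials of degree at most $D$ with sum zero. Assume that $|e_x[s]|\leq(\bar s+1)^3$, and that $e_x(1+y)$ has integer coefficients in all degrees less than $2t$. Then there are \emph{integer} polynomials $g_1,\ldots,g_q$ of degree at most $D$, with sum zero, such that
\begin{enumerate}
\item $(1-z)^{2t}$ divides $e_x+g_x$;
\item $g_x[s]=0$ at light levels;
\item $|g_x[s]|\leq\eta\mu_s$ at heavy levels.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We fix one coefficient at a time, in the spirit of Babai's nearest plane algorithm~\cite{Babai}. We maintain real polynomials $v_x$, initially zero, that are divisible by $(1-z)^{2t}$ and have sum zero. At the end we set $g_x=v_x-e_x$, so that $\sum_xg_x=0$ and property 1) holds.

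\emph{Order of the levels.} Before step $j=0,1,\ldots,D-2t$, the \emph{open} levels are those of
\[
I_j=\{\lceil j/2\rceil,\ldots,D-\lfloor j/2\rfloor\}.
\]
Step $j$ closes an endpoint $s_j$ of $I_j$, the left one for even $j$ and the right one for odd $j$. Note that $\bar s_j\leq j$.

Take $c$ from Lemma~\ref{lem-comp} with $L=D-j$. Let $c_j(z)=z^{s_j}c(z)$ for even $j$ and $c_j(z)=z^{s_j}c(1/z)$ for odd $j$. Then $c_j$ is supported on $I_j$, is divisible by $(1-z)^{2t}$, and has $c_j[s_j]=1$. With $a=\lceil j/2\rceil$, we have
\begin{gather*}
(L-2t+1)(j+1)\geq D-2t+1\geq2\alpha L,\\
\binom{L}{t}\leq(1-\alpha)^j\binom{D}{t},\\
\binom{D}{s}\geq\binom{L}{s-a}\binom{j}{a}\geq\binom{L}{s-a}\frac{2^j}{j+1}.
\end{gather*}
Substituting these in~\eqref{eq-comp} and using~\eqref{eq-hyp}, we obtain, with $C_2=C_1(2\alpha)^{-3}$,
\begin{equation}\label{eq-cj}
|c_j[s]|\leq C_2\,\varepsilon\,(j+1)^4(1-\alpha)^j\mu_s\qquad(s\in I_{j+1}).
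\end{equation}

\emph{Step $j$.} Put $w_x=v_x[s_j]-e_x[s_j]$, so that $\sum_xw_x=0$. If $s_j$ is light, let $\theta_x=-w_x$. If $s_j$ is heavy, the number $R=\sum_x(w_x-\lfloor w_x\rfloor)$ is an integer in $[0,q)$, and we let
\[
\theta_x=\lfloor w_x\rfloor+\mathbf{1}_{\{x\leq R\}}-w_x.
\]
In both cases $\sum_x\theta_x=0$. Replace $v_x$ by $v_x+\theta_xc_j$. Now $v_x[s_j]-e_x[s_j]$ is an integer, and it is zero if $s_j$ is light. Later steps do not change it.

\emph{Size of the corrections.} Let $\gamma=h_2^{-1}(\alpha)$, and choose $\varepsilon\leq1$ so small that
\begin{equation}\label{eq-eps}
2\gamma^{-4}C_2\,\varepsilon\sum_{j\geq0}(j+1)^8(1-\alpha)^j\leq\frac{\eta}{2}.
\end{equation}
We show by induction that $|\theta_x|\leq2\gamma^{-4}(j+1)^4$ at step $j$. If this holds at all earlier steps, then~\eqref{eq-cj} and~\eqref{eq-eps} give
\begin{equation}\label{eq-inv}
|v_x[s]|\leq\eta\mu_s/2\quad\text{at every open level }s.
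\end{equation}
If $s=s_j$ is heavy, then $|\theta_x|\leq1$. If it is light, then $|\theta_x|\leq\mu_s+(j+1)^3$, which suffices when $\mu_s<1$. When $\mu_s\geq1$, we have $2^{Dh_2(\bar s/D)}\geq q\geq2^{\alpha D}$. Hence $j\geq\bar s\geq\gamma D$ and $\mu_s<D^4\leq\gamma^{-4}j^4$. This completes the induction, and~\eqref{eq-inv} also holds after the last step.

At a heavy level, therefore,
\[
|g_x[s]|\leq\eta\mu_s/2+1+(D/2+1)^3\leq\eta\mu_s
\]
for large $D$. This is property 3).

\emph{The remaining levels.} After the last step, $2t$ consecutive levels are still open, and they satisfy $\bar s\geq D/2-t$. By strict concavity, there is $\delta>0$ such that $h_2(u)\geq2u+\delta$ on $[\alpha,\frac12-\alpha]$. At these levels,~\eqref{eq-hyp} and the bound $\binom{D}{s}\geq2^{Dh_2(s/D)}/(D+1)$ give
\[
\mu_s\geq\binom{D}{s}\binom{D}{t}2^{-D}\geq\frac{2^{2\delta D}}{(D+1)^2}.
\]
They are thus heavy for large $D$, which proves property 2).

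It remains to see that their coefficients are integers. Write $g_x=f_x+z^k\tilde g_x$, where $f_x\in\mathbb{Z}[z]$ collects the closed levels, $k$ is the first open level, and $\deg\tilde g_x<2t$. By property 1),
\[
\tilde g_x(1+y)\equiv-(1+y)^{-k}(e_x+f_x)(1+y)\pmod{y^{2t}}.
\]
The power series $(1+y)^{-k}$ has integer coefficients. By the assumption on $e_x$, so does the right side in degrees less than $2t$. Hence $\tilde g_x\in\mathbb{Z}[z]$.
\end{IEEEproof}

\section{Moment Balancing of Two-Share Maskings}\label{sec-mask}

From now on $q=2^n$, and we identify $\F_2^n$ with $\{1,\ldots,q\}$ when convenient.

\subsection{Sphere-Packing Bound}

\begin{lemma}[Rao's Bound~\cite{Rao,BGP}]\label{lem-rao}
Let $S\in\F_2^\nu$ be a bijective function of $(X,M)$, where $M$ is an independent uniform mask of $\nu-n$ bits. Then $Z=w_H(S)$ has order $K\leq2t_{n,\nu}+2$.
\end{lemma}

\begin{IEEEproof}
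Suppose that $K>2t$, and let $\Lambda=\sum_{w_H(a)\leq t}(-1)^{a\cdot S}$. This is a sum of Krawtchouk polynomials in $Z$ of degree at most $t$. Hence $\E(\Lambda^2|X=x)=\E\Lambda^2=\Vol(\nu,t)$ for all $x$. For one value of $x$, the word $S=0$ has conditional probability $2^{n-\nu}$, and there $\Lambda=\Vol(\nu,t)$. Thus $2^{n-\nu}\Vol(\nu,t)^2\leq\Vol(\nu,t)$, that is, $t\leq t_{n,\nu}$.
\end{IEEEproof}

\begin{remark}\label{rem-linear}
If $S=(X\oplus FM,\,M)$ for a binary matrix $F$, the $k$th Krawtchouk polynomial of $Z$ has conditional mean $\sum(-1)^{a\cdot x}$, summed over all $a$ with $w_H(a)+w_H(F^{\mathsf T}a)=k$. For $k\geq1$ this is constant in $x$ only if the sum is empty. So $K$ is the minimum distance of the code $\{(a,F^{\mathsf T}a)\}$. In particular,~\eqref{eq-MRRW} bounds the order of all linear two-share maskings, including those of~\cite{RCG}.
\end{remark}

\subsection{Latin Squares with Prescribed Weights}

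The leakage of a masking is determined by its \emph{weight tables}
\[
A_x(i,j)=\#\{m:\ w_H(x*m)=i,\ w_H(m)=j\},
\]
where $0\leq i,j\leq n$. They satisfy
\begin{equation}\label{eq-marg}
\begin{gathered}
\sum_jA_x(i,j)=\binom{n}{i},\qquad\sum_iA_x(i,j)=\binom{n}{j},\\
\sum_xA_x(i,j)=\binom{n}{i}\binom{n}{j}.
\end{gathered}
\end{equation}
There is no other constraint. This is a case of Hilton's theorem on outlines of Latin squares~\cite{Hilton}, whose short proof we recall.

\begin{lemma}[Lifting]\label{lem-lift}
Any nonnegative integers $A_x(i,j)$ satisfying~\eqref{eq-marg} are the weight tables of a two-share masking.
\end{lemma}

\begin{IEEEproof}
We use K\H{o}nig's theorem that a regular bipartite multigraph decomposes into perfect matchings. Fix $j$, and join each secret $x$ to each weight $i$ by $A_x(i,j)$ edges. Split the vertex $i$ into $\binom{n}{i}$ copies of degree $\binom{n}{j}$. The resulting graph is $\binom{n}{j}$-regular. Decompose it, and assign one matching to each mask $m$ of weight $j$. Let $\iota(x,m)$ be the weight matched to $x$.

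Having done this for all $j$, fix $i$. By~\eqref{eq-marg}, the pairs $(x,m)$ with $\iota(x,m)=i$ form a $\binom{n}{i}$-regular bipartite graph. Decompose it, label the matchings by the words of weight $i$, and let $x*m$ be the label of $(x,m)$. Every word then occurs once in each row and column, and the weight tables are the given ones.
\end{IEEEproof}

We also need the \emph{matrix rounding} lemma~\cite{Baranyai}: if a real matrix has integer row and column sums, each entry can be replaced by its floor or its ceiling without changing these sums.

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}]
The upper bound is Lemma~\ref{lem-rao} with $\nu=2n$. For the lower bound we may assume that $n$ is large, by adjusting $C_0$.

For an array $G$, let $W_G(z)=\sum_{i,j}G(i,j)z^{i+j}$. If $G$ is supported on $\{0,\ldots,n-1\}^2$, define
\begin{multline*}
\nabla G(i,j)=G(i,j)-G(i-1,j)\\-G(i,j-1)+G(i-1,j-1).
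\end{multline*}
The array $\nabla G$ is supported on $\{0,\ldots,n\}^2$ and has zero row and column sums. Moreover $W_{\nabla G}=(1-z)^2W_G$.

\emph{Initial tables.} Let $\beta(i,j)=\binom{n}{i}\binom{n}{j}/q$, so that $W_\beta=(1+z)^{2n}/q$. There are integer tables $B_x$ that satisfy~\eqref{eq-marg} and $\lfloor\beta\rfloor\leq B_x\leq\lceil\beta\rceil$. To see this, suppose that an integer matrix $\Gamma$ has row sums $k\binom{n}{i}$, column sums $k\binom{n}{j}$, and $k\lfloor\beta\rfloor\leq\Gamma\leq k\lceil\beta\rceil$. Round $\Gamma/k$ to a matrix $B_k$. Then $\Gamma-B_k$ has the same properties with $k-1$ in place of $k$. Start from $k=q$ and $\Gamma=q\beta$, and iterate.

Since $B_x-\beta$ has zero row and column sums, it equals $\nabla S_x$, where for $0\leq i,j\leq n-1$,
\[
S_x(i,j)=\sum_{\substack{i'\leq i\\j'\leq j}}(B_x-\beta)(i',j')=\sum_{\substack{i'>i\\j'>j}}(B_x-\beta)(i',j').
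\]
Put $e_x=W_{S_x}$ and $D=2n-2$. Then $\sum_xe_x=0$. The antidiagonal $i+j=s$ has $\bar s+1$ cells, and one of the two sums above bounds $|S_x|$ there by $(\bar s+1)^2$. Thus $|e_x[s]|\leq(\bar s+1)^3$. Also,
\begin{equation}\label{eq-taylor}
y^2e_x(1+y)=W_{B_x}(1+y)-2^{-n}(2+y)^{2n}
\end{equation}
has integer coefficients in all degrees up to $n$.

\emph{Room for corrections.} A heavy level $s$ has $\binom{D}{s}\geq2^{D/2}$, hence $\bar s\geq\tau D$. Let $J=\lceil\sqrt n\rceil$, and select at each heavy level the $J$ cells
\[
(i,j)=\bigl(\lfloor s/2\rfloor+l,\ \lceil s/2\rceil-l\bigr),\qquad0\leq l<J.
\]
They lie in $\{0,\ldots,n-1\}^2$ for large $n$. There is an absolute constant $\kappa\in(0,1]$ such that, for each selected cell and all $i'\in\{i,i+1\}$ and $j'\in\{j,j+1\}$,
\begin{equation}\label{eq-room}
\beta(i',j')\geq\frac{\kappa}{q\sqrt n}\binom{2n}{i'+j'}\geq\frac{\kappa\,\mu_s}{\sqrt n}.
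\end{equation}
The first inequality follows from Stirling's formula. Indeed $i'/n$ and $j'/n$ stay away from $0$ and $1$ and differ by $O(n^{-1/2})$, so that
\[
h_2\bigl(\tfrac{i'}{n}\bigr)+h_2\bigl(\tfrac{j'}{n}\bigr)=2h_2\bigl(\tfrac{i'+j'}{2n}\bigr)-O(1/n).
\]
The second holds because $0\leq i'+j'-s\leq2$.

\emph{Correction.} Take $\alpha=1/10$, $\eta=\kappa/16$, and the corresponding $\varepsilon$ of Lemma~\ref{lem-bal}. Fix an integer $\Delta$ with $4\cdot7^{-\Delta}\leq\varepsilon$, and let $t=t_n-\Delta$. As $t_n/2n\to\tau<1/8$, we have $\binom{2n}{i-1}\leq\frac17\binom{2n}{i}$ for $i\leq t_n$. Therefore
\[
q\binom{D}{t}2^{-D}\leq\frac4q\binom{2n}{t}\leq4\cdot7^{-\Delta}\leq\varepsilon.
\]
The other conditions in~\eqref{eq-hyp} hold for large $n$. So does $2t+1\leq n$, which by~\eqref{eq-taylor} gives the integrality assumption. Lemma~\ref{lem-bal} thus provides polynomials $g_x$.

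For each heavy $s$, consider the $q\times J$ matrix whose row $x$ has all entries equal to $g_x[s]/J$. Its row sums are integers and its column sums are zero. Round it, and place row $x$ on the selected cells of level $s$. With zeros elsewhere, this defines integer arrays $G_x$ such that $W_{G_x}=g_x$ and $\sum_xG_x=0$. On a selected cell of level $s$,
\begin{equation}\label{eq-G}
|G_x(i,j)|\leq\frac{\eta\mu_s}{J}+1\leq\frac{2\eta\mu_s}{\sqrt n}=\frac{\kappa\,\mu_s}{8\sqrt n}.
\end{equation}

Let $A_x=B_x+\nabla G_x$. These integer tables satisfy~\eqref{eq-marg}. By~\eqref{eq-room} and~\eqref{eq-G}, each of the four terms of $\nabla G_x(i,j)$ is at most $\beta(i,j)/8$ in absolute value. If $\beta(i,j)<8$, they all vanish and $A_x(i,j)=B_x(i,j)\geq0$. Otherwise $A_x(i,j)\geq\beta(i,j)/2-1>0$. By Lemma~\ref{lem-lift}, the $A_x$ are the weight tables of a two-share masking.

\emph{Order.} For this masking,
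\begin{align*}
q\bigl(\E(z^Z|X=x)-\E z^Z\bigr)&=W_{A_x}-W_\beta\\&=(1-z)^2(e_x+g_x),
\end{align*}
which is divisible by $(1-z)^{2t+2}$. By~\eqref{eq-div}, its order is at least $2t+2=2t_n-2\Delta+2$. This proves~\eqref{eq-main}.

Finally, for $t/2n$ near $\tau$,
\[
\log_2\Vol(2n,t)=2nh_2(t/2n)-\tfrac12\log_2n+O(1).
\]
Expanding $h_2$ at $\tau$, where $h_2'(\tau)=\log_2\frac{1-\tau}{\tau}$, gives~\eqref{eq-asympt}.
\end{IEEEproof}

\begin{remark}\label{rem-model}
The construction uses the fact that all bits have the same weight in~\eqref{eq-model}. It makes no claim for other leakage functions. For large $n$, no masking of order $K^*(n)$ can resist $K^*(n)-1$ probes on individual bits: the encodings of each secret would then form a code whose dual distance violates~\eqref{eq-MRRW}.
\end{remark}

\subsection{Boolean Masking with a Longer Mask}

Lemma~\ref{lem-lift} works with graphs of exponential size. A longer mask lets us avoid it and keep the usual XOR form.

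\begin{theorem}\label{thm-xor}
Fix an integer $d\geq2$. Let $M$ be uniform on $\F_2^{dn}$, and let $Z=w_H(X\oplus F(M))+w_H(M)$. There are maps $F:\F_2^{dn}\to\F_2^n$, computable in time polynomial in $n$, with order
\[
K\geq2t_{n,dn}-O_d(1)=\bigl(2d\,h_2^{-1}(1-1/d)+o(1)\bigr)n.
\]
No map $F$ has order above $2t_{n,(d+1)n}+2$.
\end{theorem}

\begin{IEEEproof}
The last claim is Lemma~\ref{lem-rao}. For the first, let $n$ be large, $D=dn$, and $\tau_d=h_2^{-1}(1-1/d)$. Let $R_s$ be the remainder of $\binom{D}{s}$ modulo $q$. Define polynomials by
\[
B_x[s]=\lfloor\mu_s\rfloor+\mathbf{1}_{\{x\leq R_s\}},\qquad e_x=B_x-(1+z)^D/q.
\]
Then $\sum_xe_x=0$ and $|e_x[s]|\leq1$, and $e_x(1+y)$ has integer coefficients in all degrees up to $D-n$.

Take $\eta=1/2$, $0<\alpha<\min(1/d,\tau_d,\frac12-\tau_d)$, and $t=t_{n,D}-\Delta$. As $t/D\to\tau_d<1/2$, each unit of $\Delta$ reduces $\binom{D}{t}$ by a factor bounded away from $1$. Hence~\eqref{eq-hyp} holds for some $\Delta$ depending only on $d$. Also $2t\leq D-n$, because $2\tau_d<h_2(\tau_d)=1-1/d$. Lemma~\ref{lem-bal} applies, and the polynomials $A_x=B_x+g_x$ have nonnegative integer coefficients with $\sum_xA_x[s]=\binom{D}{s}$.

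List the masks of weight $s$ lexicographically. Let $F$ send the first $A_1[s]$ of them to $1$, the next $A_2[s]$ to $2$, and so on. Since $(1-z)^{2t}$ divides $A_x-(1+z)^D/q$, the word $F(M)$ is uniform, and $\E(w_H(M)^l|F(M))$ is constant for $l<2t$. For $k+l<2t$ and every secret $x$, it follows that
\begin{multline*}
\E\bigl[w_H(x\oplus F(M))^k\,w_H(M)^l\bigr]\\=\E\bigl[w_H(F(M))^k\bigr]\,\E\bigl[w_H(M)^l\bigr].
\end{multline*}
Thus $K\geq2t$.

The construction depends on $x$ only through comparisons with the thresholds $R_s$ and the thresholds $R$ in the proof of Lemma~\ref{lem-bal}. These cut $\{1,\ldots,q\}$ into at most $2D+3$ intervals, so it is enough to store one polynomial per interval. All numbers are rationals of polynomial length, since a common denominator is $q$ times the product of common denominators of the explicit polynomials $c_j$. The value $F(M)$ is then found by comparing the lexicographic rank of $M$ with the cumulative counts.
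\end{IEEEproof}

\subsection{Mutual Information Bounds}

The equivalent~\eqref{eq-RCG} concerns a fixed masking as the noise grows. The following bounds hold uniformly over all maskings. Their proofs adapt moment arguments for Gaussian mixtures from~\cite{WY,BNR}.

\begin{theorem}\label{thm-mi}
In the model~\eqref{eq-model}, assume that $\snr=\sigmaZ^2/\sigmaN^2\leq1/4$. Every two-share masking of order $K$ satisfies
\begin{equation}\label{eq-mi}
2^{-6n-2}\,\snr^{K}\leq I(X;Y)\leq3\,(2\,\snr)^{K}.
\end{equation}
Consequently, the minimum of $I(X;Y)$ over all two-share maskings satisfies~\eqref{eq-mi} with $K=K^*(n)$.
\end{theorem}

\begin{IEEEproof}
Let $U=Z-n$, a sum of $2n$ independent uniform signs $\pm\frac12$. Comparison with Gaussian moments gives $\E U^{2k}\leq(2k-1)!!\,\sigmaZ^{2k}\leq k!\,n^k$. Write $\sigma=\sigmaN$, and let $H_k$ be the monic Hermite polynomials for the standard Gaussian.

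Let $\varphi$, $p$ and $p_x$ be the densities of $N$, of $U+N$, and of $U+N$ given $X=x$. Then
\[
p_x(y)=\varphi(y)\sum_{k\geq0}\frac{\E(U^k|X=x)}{k!\,\sigma^k}H_k(y/\sigma),
\]
and $p\geq e^{-\snr/2}\varphi$ by Jensen's inequality. Bounding divergence by $\chi^2$-divergence and using orthogonality, we get
\[
I(X;Y)\leq e^{1/8}\sum_{k\geq K}\frac{\Var\bigl(\E(U^k|X)\bigr)}{k!\,\sigma^{2k}}.
\]
The $k$th term is at most $(2\,\snr)^k$, which gives the upper bound.

For the lower bound, let
\[
Q=\sigma^KH_K\Bigl(\frac{Y-n}{\sigma}\Bigr)=\sum_{j=0}^K\binom{K}{j}\sigma^jH_j\Bigl(\frac N\sigma\Bigr)U^{K-j}.
\]
Then $\E(Q|X)=\E(U^K|X)$, and orthogonality gives
\[
\E Q^2\leq K!\,(\sigma^2+n)^K\leq K!\,(n/\snr)^K.
\]
Put $f(x)=\E(U^K|X=x)-\E U^K$. The polynomial $U^K-K!\binom{Z}{K}$ has degree less than $K$ in $Z$. Hence all differences $f(x)-f(x')$ are integer multiples of $K!\,2^{-n}$. They are not all zero, so $\E|f(X)|\geq K!\,4^{-n}$.

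Let $\psi=\pm Q$, with the sign of $f(X)$ and the plus sign when $f(X)=0$. Let $p_1$ be the joint density of $(X,Y)$ and $p_0$ the product of its marginals. Then $\int\psi(p_1-p_0)=\E|f(X)|$, while $\psi^2$ has mean $\E Q^2$ under both laws. By Cauchy--Schwarz,
\[
\bigl(\E|f(X)|\bigr)^2\leq4\E Q^2\int\bigl(\sqrt{p_1}-\sqrt{p_0}\bigr)^2,
\]
and the last integral is at most $I(X;Y)$. Since $K!\geq n^Ke^{-n}$, we conclude that $I(X;Y)\geq\frac14(16e)^{-n}\snr^K$, which implies the lower bound.
\end{IEEEproof}

In particular, the least possible leakage is $\snr^{(4\tau+o(1))n}$ as $n\to\infty$ and $\snr\to0$, whatever the relative speed of the two limits.

\section{Numerical Values}\label{sec-num}

Table~\ref{tab} compares the upper bound in~\eqref{eq-main} with the orders listed in~\cite{RCG} and with the linear codes tabulated in~\cite{CGKS}. The bound is attained for $n=4$, $8$ and $12$ by the maskings of~\cite{CGKS} built from the extended Hamming, Nordstrom--Robinson and extended Golay codes. For the two fields $\F_{16}$ and $\F_{256}$ considered in~\cite{RCG}, the fastest possible decays of $I(X;Y)$ over all Latin squares are therefore $\sigmaN^{-8}$ and $\sigmaN^{-12}$.

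\begin{table}[h!]
\renewcommand{\arraystretch}{1.2}
\centering
\caption{Orders of two-share maskings of $n$ bits.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$n$ & 4 & 8 & 12 & 16 & 32 & 64\\\hline
Largest order listed in~\cite{RCG} & 3 & 4 & - & - & - & -\\
Linear codes of~\cite{CGKS} & 4 & 5 & 8 & 8 & 12 & 22\\
Upper bound $2t_n+2$ & 4 & 6 & 8 & 10 & 16 & 32\\\hline
\end{tabular}
\end{table}

The gain of Theorem~\ref{thm-main} over codes concerns long words. We have not evaluated $C_0$, and we claim no new masking at the sizes in the table.

The Boolean maskings of Theorem~\ref{thm-xor} also overtake linear ones when $n$ is large. For $d=4$ their order exceeds $1.71n$. A linear $F$ corresponds to a $[5n,n]$ code, whose distance is below $1.64n$ by~\cite{MRRW}. As $d$ grows, the guaranteed order per secret bit is $d-O(\sqrt d)$, about twice the Plotkin limit $(d+1)/2$ for linear maps.

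\section{Conclusion}\label{sec-concl}

Under Hamming weight leakage, the protection order of two-share masking reaches the sphere-packing bound up to an additive constant. This determines how far the exponent in the equivalent of Rioul, Cheng and Guilley can be raised in their leakage model, and shows that the dual distance does not capture the limit. We leave open whether the order $(4\tau-o(1))n$ can be reached by an efficiently computable Latin square, or by a masking $X\oplus F(M)$ whose mask has only $n$ bits.

\end{document}
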